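# Exact Minimax Constants and Boundary Effects for Derivatives of Regression Curves in the Sparse and Critical Zones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate the derivative $m^{(d)}$, $1\le d\le p$, of a regression curve on $[0,1]$ under $L_r$ loss, $2\le r<\infty$, when $m^{(p+1)}$ lies in an $L_q$ ball and $(2d+1)r\ge(2p+3)q$. The design density and the error variance are unknown, positive and Hölder continuous. For Gaussian errors we determine the exact asymptotic minimax risk throughout this range, including the case of equality. We also determine the exact price of requiring a faster rate at the zero curve. The first answer involves a Gagliardo–Nirenberg constant of the line. The second also involves that of the half-line, and shows when a boundary effect is unavoidable. Both bounds are attained by a locally refined version of Horng's (2004) kernel estimator. At Horng's bandwidth, it still satisfies his mean integrated square error bound, with a variance constant no larger than his. The upper bounds need only errors with an exponential moment.

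**Key words:** derivatives, boundary effects, exact minimax constant, Sobolev ball, Gagliardo–Nirenberg inequality.

## 1. Introduction

Consider independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair satisfying $Y=m(X)+\varepsilon$. Here $X$ has density $f$ on $[0,1]$, and $\varepsilon$ has conditional mean zero and conditional variance $\sigma^2(X)$. Fix integers $1\le d\le p$ and put $k=p+1$. Let $\mathcal P$ denote the polynomials of degree at most $p$.

Building on Mack and Müller (1989), Horng (2004) estimates $m^{(d)}(x)$ by $n^{-1}\sum_iK_{x,h}(X_i)Y_i/f(X_i)$. The weight $K_{x,h}(t)$ is $K((t-x)/h)$ times the member of $\mathcal P$ for which

$$\int_0^1K_{x,h}(t)P(t)\,dt=P^{(d)}(x)\qquad(P\in\mathcal P).\tag{1.1}$$

Away from the endpoints it has the form $h^{-d-1}K^*((t-x)/h)$. For known $f$ and continuous, square integrable $m^{(k)}$, his Theorem 2.2 gives the leading terms of the mean integrated square error (MISE):

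$$h^{2(k-d)}B+\frac{V}{nh^{2d+1}},\qquad B=\Big(\frac{\int t^kK^*}{k!}\Big)^2\int (m^{(k)})^2,\qquad V=\int K^{*2}\int\frac{\sigma^2+m^2}{f}.\tag{1.2}$$

Local polynomial fitting removes both the need to know $f$ and the term $m^2$ (Ruppert and Wand, 1994). Best possible constants are known for $L_2$ smoothness with $L_2$ loss (Pinsker, 1980; Efromovich, 1996; Galtchouk and Pergamenshchikov, 2010). They are also known for several supremum-norm and adaptive pointwise problems (Korostelev, 1993; Donoho, 1994; Tsybakov, 1998; Gaïffas, 2005).

We study $L_q$ smoothness with $L_r$ loss when $(2d+1)r\ge(2k+1)q$. Strict inequality defines the *sparse zone*, and equality the *critical zone*. For the MISE, these zones arise only when derivatives are estimated. The rates go back to Nemirovski (1985), and linear estimators do not attain them; see also Donoho et al. (1995), Lepski, Mammen and Spokoiny (1997), and Grasmair, Li and Munk (2015). These works determine the risk up to constant or logarithmic factors. Sharp constants are available for sparse sequences (Donoho and Johnstone, 1994), but passing from functions to wavelet coefficients preserves norms only up to constants. To our knowledge, the exact constant for Sobolev balls with finite $r$ has not been found in either zone. We obtain it for $d\ge1$ and $r\ge2$, using the following estimator.

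**Local fits.** For large $n$ put

$$N=\lceil\log\log n\rceil,\qquad R=\lceil\log_2N\rceil,\qquad\Lambda=e^{\sqrt N}.$$

Thus $\Lambda$ dominates every power of $N$, while $\Lambda=(\log n)^{o(1)}$. Define $j_0$ by $4h\le N2^{-j_0}<8h$, and let $j_1=\lfloor\frac25\log_2n\rfloor$.

A *bin* of level $j$ is a dyadic subinterval of $[0,1]$ of length $2^{-j}$. Let $\tilde m_j$ be the least squares fit from $\mathcal P$ on each such bin, set to zero where the fit is not unique. Its derivatives are taken bin by bin. A *block* of level $j\in[j_0,j_1]$ is a union of $N$ consecutive bins of that level. It is an *end block* if it contains 0 or 1, and an *inner block* otherwise. Write $\|\cdot\|_{q,W}$ for the norm of $L_q(W)$, and

$$\Delta(v,W)=\min_{P\in\mathcal P}\|v-P\|_{2,W}.$$

**Tests.** Put $w=\sigma^2/f$, $w_*=\max w$ and $w_\partial=\max\{w(0),w(1)\}$. On each of $\lceil n^{1/3}\rceil$ equal cells, divide the sample variance of the $Y_i$ by the histogram estimate of $f$, using the value 1 if this is undefined. Let $\hat w_*$ be the largest ratio, and $\hat w_\partial$ the larger of the two end ratios. Set $\ell_j=r(2d+1)\log(2^jh)$. For a block $S$ of level $j$ define

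$$(w_S,\hat w_S,\ell_S)=\begin{cases}(w_*,\ \hat w_*,\ \ell_j)&\text{for an inner block},\\ (w_\partial,\ \hat w_\partial,\ (\ell_j-2\log2^j)_+)&\text{for an end block}.\end{cases}$$

The block is *flagged* if

$$\sqrt n\,\Delta(\tilde m_j,S)>\Lambda+(1+1/R)\sqrt{\hat w_S\ell_S}.\tag{1.3}$$

**The estimator.** A point $x$ is flagged if it lies in a flagged block. In that case let $\hat\jmath(x)$ be the largest level of such a block. Define

$$\hat m_d(x)=\begin{cases}\displaystyle\int_0^1K_{x,h}(t)\,\tilde m_{j_0}(t)\,dt&\text{if }x\text{ is not flagged},\\[2mm] \displaystyle\frac1R\sum_{i=0}^{R-1}\tilde m^{(d)}_{\hat\jmath(x)+i}(x)&\text{if }x\text{ is flagged},\end{cases}\tag{1.4}$$

truncated to $[-\log n,\log n]$.

Several ingredients have predecessors. Choosing windows by goodness of fit is an idea of Spokoiny (1998), and Cai and Silverman (2001) test overlapping neighbourhoods. Thresholds that grow with the level appear in Delyon and Juditsky (1996), and thresholds inflated for inverse problems in Abramovich and Silverman (1998). Korostelev (1993) and Donoho (1994) link exact risks to deterministic extremal problems. Our lower bound uses the change of measure of Lepski (1990) and Brown and Low (1996). The main new step is Lemma 3.4, which bounds the bias at all scales at once without losing a constant.

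Section 2 states the results, Section 3 proves them, and Section 4 concludes.

## 2. Asymptotic results

We use the following assumptions. Throughout, $2\le r<\infty$.

**(A1)** The law of $(X,\varepsilon)$ does not depend on $m$. The functions $f$ and $\sigma$ are positive and Hölder continuous of some order on $[0,1]$. For some $c>0$, $\sup_xE[e^{c|\varepsilon|}\mid X=x]<\infty$.

**(A2)** $K$ is a bounded symmetric probability density supported in $[-1,1]$.

**(A3)** $h\asymp n^{-\alpha}$ with $0<\alpha<1/3$. We write $\rho=1-(2d+1)\alpha$, so that $nh^{2d+1}\asymp n^\rho$.

**(A4)** $1\le q<\infty$ and $(2d+1)r\ge(2k+1)q$.

Fix $L,M>0$. Let $\mathcal W_q(L)$ consist of the functions $m$ with $m^{(p)}$ absolutely continuous, $\|m^{(k)}\|_q\le L$ and $\|m\|_\infty\le M$. No boundary conditions are imposed. The risk of an estimator $T$ is

$$\mathcal R_n(T,m)=E\int_0^1|T-m^{(d)}|^r,$$

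which is the MISE when $r=2$. Put

$$s=k+\frac12-\frac1q,\quad b=d+\frac12-\frac1r,\quad\beta=1-\frac bs,\quad\gamma=\frac{rb}{s},\quad\psi_n=\Big(\frac{\log n}{n}\Big)^{r\beta/2}.$$

Then $s\ge3/2$ and $0<\beta<1$. The inequality in (A4) is equivalent to $\gamma\ge q$, and it implies $r>q$.

Let $G$ be the best constant in the Gagliardo–Nirenberg inequality

$$\|g^{(d)}\|_r\le G\,\|g\|_2^{\beta}\,\|g^{(k)}\|_q^{1-\beta}\tag{2.1}$$

for $g\in W^{k,q}(\mathbb R)$ with bounded support. Let $G_+$ be the corresponding constant on $[0,\infty)$, with no condition at 0. Both are finite. Indeed, on unit intervals $I$ we have $\|g^{(d)}\|_{r,I}\le C(\|g\|_{2,I}+\|g^{(k)}\|_{q,I})$. Sum the $r$th powers, using $r\ge\max(2,q)$, and optimize over dilations.

For $\rho\ge\beta$ define

$$\lambda_\partial=r(\rho-\beta),\qquad\lambda=\frac1s+\lambda_\partial,\qquad\mathcal C(\rho)=L^\gamma\max\Big\{G^r(w_*\lambda)^{r\beta/2},\ G_+^r(w_\partial\lambda_\partial)^{r\beta/2}\Big\}.\tag{2.2}$$

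The first theorem shows that the refinement preserves the bound (1.2).

**Theorem 2.1.** Assume (A1)–(A3).

(i) If $m\in\mathcal P$, then $\mathcal R_n(\hat m_d,m)=O(n^{-r\rho/2})$.

(ii) Let $\alpha=1/(2p+3)$. The MISE of $\hat m_d$ is $O(n^{-\rho})$ uniformly over $\mathcal W_2(L)$. For each $m\in\mathcal W_2(L)$ it is at most

$$h^{2(k-d)}B+\frac1{nh^{2d+1}}\int K^{*2}\int_0^1\frac{\sigma^2}f+o(n^{-\rho}).$$

The next two theorems are the main result.

**Theorem 2.2.** Assume (A1)–(A4) and $\rho\ge\beta$. Then

$$\limsup_{n\to\infty}\ \psi_n^{-1}\sup_{m\in\mathcal W_q(L)}\mathcal R_n(\hat m_d,m)\le\mathcal C(\rho).$$

**Theorem 2.3.** Assume (A1) and (A4), and let $\varepsilon$ be Gaussian given $X$. Let $\beta\le\rho<1$. Let $T_n$ be any estimators, possibly depending on $f,\sigma,q,L$, such that $\mathcal R_n(T_n,0)\le n^{-r\rho/2+o(1)}$. Then

$$\liminf_{n\to\infty}\ \psi_n^{-1}\sup_{m\in\mathcal W_q(L)}\mathcal R_n(T_n,m)\ge\mathcal C(\rho).$$

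For $\rho=\beta$ the conclusion holds without the condition on $\mathcal R_n(T_n,0)$.

By Theorem 2.1(i), $\hat m_d$ satisfies this condition. The two bounds therefore match for every $\rho\in[\beta,1)$.

**Corollary 1.** Under (A1), (A4) and Gaussian errors,

$$\inf_T\sup_{m\in\mathcal W_q(L)}\mathcal R_n(T,m)=(1+o(1))\,G^rL^{r(1-\beta)}\Big(\frac{w_*\log n}{s\,n}\Big)^{r\beta/2}.$$

This risk is attained by $\hat m_d$ with $\alpha=(1-\beta)/(2d+1)$, without knowledge of $f$, $\sigma$, $L$ or $M$.

**Corollary 2.** Assume (A1), (A2) and Gaussian errors. Take $h\asymp n^{-1/(2p+3)}$ and put $\rho_0=2(k-d)/(2k+1)$. Among estimators with risk $O(n^{-r\rho_0/2})$ at $m=0$, the estimator $\hat m_d$ has the smallest asymptotic maximal risk, namely $\mathcal C(\rho_0)\psi_n$. This holds simultaneously for all $L$ and all $q$ satisfying (A4). In the critical zone, $\hat m_d$ is asymptotically minimax among all estimators.

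**Corollary 3.** Under (A4), $G_+\ge2^{\beta/2}G$. If $w_\partial=w_*$, the boundary term in (2.2) is strictly larger than the interior term in each of these cases:

(i) $r(\rho-\beta)>1/s$;

(ii) $p=d=q=1$, $r=2$ and $\rho=\rho_0=2/5$.

**Remark 1.** Although $G_+>G$, the half-line constant does not enter Corollary 1. A narrow bump can hide at many interior locations, but there are only two endpoints. This is why end blocks have lower thresholds. Once a faster rate at the zero curve is required, the endpoints can determine the constant. By Corollary 3(ii), this already happens for the MISE of the first derivative over $\mathcal W_1(L)$ at Horng's bandwidth.

**Remark 2.** For the MISE, (A4) reads $1\le q\le(4d+2)/(2p+3)$, which requires $p\le2d-1$. For arbitrary $p\ge d$ and $1\le q<\infty$, including Horng's case $q=2$, it holds for all $r\ge q(2p+3)/(2d+1)$.

## 3. Proofs

We begin with four lemmas. Write $u=m^{(k)}$, and take $n$ large. The constants $C,c>0$ may change from line to line. They do not depend on $n$ or on $m$ in the ball under consideration.

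On such a ball, $m'$ and $m^{(d)}$ are uniformly bounded. Hence the truncation in (1.4) does not increase the pointwise error. Call an event *negligible* if its probability is $O(n^{-A})$ for every $A$, uniformly in $m$. Because of the truncation, negligible events can be discarded from every risk bound.

Let $\mathcal G$ be the event that $\hat w_*/w_*$ and $\hat w_\partial/w_\partial$ are within $n^{-c}$ of 1. For small $c$ its complement is negligible. This follows from Rosenthal's inequality for the cell sums of $1,Y,Y^2$, together with the Hölder continuity of $f,\sigma,m$.

Decompose $\tilde m_j=\Pi_jm+z_j$, where $\Pi_jm$ is the least squares fit to the values $m(X_i)$ and $z_j$ is the fit to the errors. Put $e_j=(\Pi_jm-m)^{(d)}$.

**Lemma 3.1.** Outside a negligible set of designs, the following hold for $j_0\le j\le j_1+R$. Probabilities are conditional on the design.

(a) On each bin $I$, $\Pi_j$ reproduces $\mathcal P$ and $\|\Pi_jg\|_{\infty,I}\le C\|g\|_{\infty,I}$. For every $q\in[1,\infty)$, every interval $W$ and every block $S$ of level $j$,

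$$\|(\Pi_jm-m)^{(i)}\|_{\infty,I}\le C|I|^{k-i-1/q}\|u\|_{q,I}\qquad(i=0,d),\tag{3.1}$$

$$\Delta(m,W)\le C|W|^s\|u\|_{q,W},\qquad\Delta(\Pi_jm,S)\le C|S|^s\|u\|_{q,S}.\tag{3.2}$$

(b) Let $v_j$ denote either $\Pi_jm$ or $\tilde m_j$. If a block $S$ of level $j>j_0$ contains a bin $I$ of level $j-1$, then

$$\|v_j^{(d)}-v_{j-1}^{(d)}\|_{\infty,I}\le C2^{j(d+1/2)}\Delta(v_j,S).\tag{3.3}$$

(c) If $v\in L_2$ is supported in an interval $W$, then for $t\ge1$,

$$n\operatorname{Var}\langle v,z_j\rangle\le(1+n^{-c})\max_Ww\ \|v\|_2^2,\qquad\big(E|\langle v,z_j\rangle|^t\big)^{1/t}\le Ct\,n^{-1/2}\|v\|_2.\tag{3.4}$$

For a block $S$ of level $j$, $0<\delta<1$ and $0\le t\le\log n$,

$$P\big(\sqrt n\,\|z_j\|_{2,S}>t\big)\le2(3/\delta)^{kN}\exp\{-(1-\delta)^2t^2/(2w_S)\}.\tag{3.5}$$

**Proof.** Let $\phi_I$ be the vector of orthonormal Legendre polynomials of degree at most $p$ on $I$, extended by zero. Put $A_I=n^{-1}\sum_i\phi_I(X_i)\phi_I(X_i)^\top$. We have $|\phi_I|\le C|I|^{-1/2}$ and $n^{-2/5-o(1)}\le|I|\le h$. Bernstein's inequality and (A1) show that, outside a negligible event, $\|A_I-f(x)\,\mathrm{Id}\|\le n^{-c}$ for all these bins and all $x\in I$.

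In particular, $I$ contains at most $Cn|I|$ design points, and the supremum-norm bound follows. Subtracting a Taylor polynomial and using the equivalence of norms on $\mathcal P$ gives (3.1) and (3.2).

The fitting spaces are nested, so $v_{j-1}=\Pi_{j-1}v_j$. Hence $v_j-v_{j-1}=(\mathrm{Id}-\Pi_{j-1})(v_j-P)$ for every $P\in\mathcal P$. Taking the best $P$ on $S$ gives (3.3).

For (c), put $v_I=\int v\phi_I$. Then $\langle v,z_j\rangle=\sum_ic_i\varepsilon_i$, where $c_i=n^{-1}v_I^\top A_I^{-1}\phi_I(X_i)$ for $X_i\in I$. The variance is at most $n^{-1}\sum_I(\max_I\sigma^2)\,v_I^\top A_I^{-1}v_I$, so Bessel's inequality gives the first bound in (3.4). Also $|c_i|\le n^{-3/4}\|v\|_2$, and Bernstein's inequality gives the second bound.

If $\|v\|_2=1$, $v$ is supported in $S$ and $t\le\log n$, Bernstein's inequality further gives

$$P(\sqrt n\langle v,z_j\rangle>t)\le\exp\Big\{-\frac{t^2}{2(w_S+Cn^{-c}+Cn^{-1/4}t)}\Big\}\le2e^{-t^2/(2w_S)}.$$

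The restriction of $z_j$ to $S$ lies in a space of dimension $kN$. A union bound over a $\delta$-net of its unit sphere proves (3.5). ∎

From now until the proof of Theorem 2.3, we condition on a design for which Lemma 3.1 holds. All bounds are uniform over such designs.

**Lemma 3.2.** Assume (A4). Let $\mathcal F$ be a family of intervals in $[0,1]$, each satisfying $|W|^s\|u\|_{q,W}\ge\kappa>0$. With $\sup\emptyset=0$,

$$\int_{\mathbb R}\sup\big\{|W|^{-rb-1}:W\in\mathcal F,\ \operatorname{dist}(x,W)\le|W|\big\}\,dx\le C(\|u\|_q/\kappa)^\gamma.$$

**Proof.** The lengths in $\mathcal F$ are bounded below. Among the intervals disjoint from those already chosen, repeatedly choose one whose length is at most twice the infimum. This produces finitely many disjoint intervals $W_i$. Each $W\in\mathcal F$ meets some $W_i$ with $|W_i|\le2|W|$.

If $\operatorname{dist}(x,W)\le|W|$, it follows that $2|W|\ge\max\{|W_i|,\operatorname{dist}(x,W_i)\}$. The integral is therefore at most

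$$C\sum_i|W_i|^{-rb}\le C\kappa^{-\gamma}\sum_i\|u\|_{q,W_i}^\gamma.$$

Since $\gamma\ge q$, the last sum is at most $\|u\|_q^\gamma$. ∎

Call a block $S$ of level $j$ *active* if $\sqrt n\,\Delta(\Pi_jm,S)>\Lambda/2$. Put $Z_j=|R^{-1}\sum_{i<R}z_{j+i}^{(d)}|$. Let $Z(x)=Z_{\hat\jmath(x)}(x)$ at flagged points, and $Z(x)=0$ elsewhere.

**Lemma 3.3.** For $\omega\in\{2,r\}$,

$$E\Big[1_{\mathcal G}\int_0^1Z^\omega\Big]\le o(n^{-\omega\rho/2})+N^Cn^{-\omega/2}\int_0^1\sup_{S\ni x,\ S\text{ active}}|S|^{-\omega(d+1/2)}\,dx.$$

**Proof.** We can write $z_j^{(d)}(x)=\langle v,z_j\rangle$ with $\|v\|_2\le C2^{j(d+1/2)}$. Since $2^R\le2N$, (3.4) gives

$$(EZ_j(x)^t)^{1/t}\le tN^C2^{j(d+1/2)}n^{-1/2}.\tag{3.6}$$

Summing $EZ_j(x)^\omega$ over the levels at which $x$ lies in an active block gives the second term of the lemma.

Suppose an inactive block $S$ is flagged and $\mathcal G$ occurs. Then

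$$\sqrt n\,\|z_j\|_{2,S}>\Lambda/2+(1+1/R)(1-n^{-c})\sqrt{w_S\ell_S}.$$

By (3.5) with $\delta=1/(4R)$, this has probability at most $\exp\{-c\Lambda^2-(1+1/R)\ell_S/2\}$. Apply Hölder's inequality with exponent $4R$, and use (3.6) and $(2^jh)^{\omega(d+1/2)}\le e^{\ell_j/2}$. The contribution of $S$ is at most

$$N^Ce^{-c\Lambda^2}n^{-\omega\rho/2}\cdot2^{-j}\exp\Big\{\frac{\ell_j}2-\Big(1+\frac1{2R}\Big)\frac{\ell_S}2\Big\}.$$

We sum the factor after the dot. There are at most $2^j$ inner blocks of level $j$, so inner blocks give at most $\sum_je^{-\ell_j/(4R)}\le CR$. For end blocks put $y_j=2^{-j}e^{\ell_j/2}$, a geometric sequence with ratio $2^{rb}>1$. They give at most $2\sum_j\min\{y_j,y_j^{-1/(2R)}\}\le CR$. Finally, $RN^Ce^{-c\Lambda^2}\to0$. ∎

The last lemma is deterministic. Fix constants $0<a_\partial\le a$, and put

$$\tau=\sqrt{a\log n/n},\qquad\tau_\partial=\sqrt{a_\partial\log n/n}.$$

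For an interval $W\subset[0,1]$, let $\theta(W)=\tau_\partial$ if $W$ contains 0 or 1, and $\theta(W)=\tau$ otherwise. Call a block $S$ of level $j$ *large* if $\Delta(\Pi_jm,S)>\theta(S)$. Let $j^\circ(y)$ be the largest level of a large block containing $y$, or $j_0$ if there is none. Define

$$\Phi(y)=\max_{j^\circ(y)\le j\le j_1}\frac1R\sum_{i=0}^{R-1}|e_{j+i}(y)|,\qquad\Gamma=\max\{G\tau^\beta,\ G_+\tau_\partial^\beta\}.$$

**Lemma 3.4.** Under (A4), $\int_0^1\Phi^r\le(1+o(1))\,\Gamma^rL^\gamma$ uniformly over $\mathcal W_q(L)$.

**Proof.** Fix a small $\eta\in(0,1/4)$ and a large $Q>1$. Constants depend on these two numbers only where a subscript indicates it.

*Step 1: sliding windows.* For $x\in[0,1]$ put $W(x,\delta)=[x-\delta,x+\delta]\cap[0,1]$. Let $H(x)$ be the supremum of the $\delta\le1/4$ for which $W=W(x,\delta)$ satisfies

$$\Delta(m,W)\le(1+\eta)\theta(W).\tag{3.7}$$

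This property passes to subintervals, so $H$ is 1-Lipschitz. By (3.2) and $s\ge3/2$, we have $H\ge n^{-1/3}$.

For real $x$, let $\bar x$ be the nearest point of $[0,1]$, and set $H(x)=H(\bar x)$. With $H=H(x)$, define

$$J_x^-=\{y\in[0,1]:|y-x|\le(1-\eta)\eta H\},\qquad J_x=\{y\in[0,1]:|y-x|\le\eta H\},\qquad U_x=W(\bar x,H/2).$$

On the set of $x$ with $|J_x^-|>0$, introduce the measure $d\mu=dx/(2\eta H(x))$. The Lipschitz property gives $H(x)=(1+O(\eta))H(y)$ for $y\in J_x$, and $H(x)\asymp H(y)$ for $y\in U_x$. Thus for $0<y<1$,

$$\mu\{x:y\in J_x^-\}\ge1-C\eta,\qquad\mu\{x:y\in J_x\}\le1+C\eta,\qquad\mu\{x:y\in U_x\}\le C/\eta.\tag{3.8}$$

Fix $x$ and drop the subscript. Put

$$\nu=(\|u\|_{q,U}/\tau)^{1/s},\qquad D=\tau\nu^b=\tau^\beta\|u\|_{q,U}^{1-\beta}.$$

Let $j_H$ be the smallest $j\ge j_0$ with $2^{-j}\le H/4$. Then $j_H\le j_1$, and every bin of level $j\ge j_H$ that meets $J$ lies in $U$. By (3.1) and $r\ge q$,

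$$\|e_j\|_{r,J}\le C2^{-j(s-b)}\|u\|_{q,U}=CD(\nu/2^j)^{s-b}\qquad(j\ge j_H).\tag{3.9}$$

Suppose $y\in J$ and $j^\circ(y)\le j<j_H$. Then $j_H>j_0$, so $2^{j_H}<8/H$. No block of level above $j$ containing $y$ is large. Summing (3.3) therefore gives

$$|e_j(y)-e_{j_H}(y)|\le C\tau H^{-d-1/2}.\tag{3.10}$$

*Step 2: windows with $\nu H\ge8Q$.* Let $g=m-P$, where $P\in\mathcal P$ is the best approximation to $m$ in $L_2(U)$. By (3.7), $\|g\|_{2,U}\le(1+\eta)\theta(U)$. Also $e_j=(\Pi_jg)^{(d)}-g^{(d)}$.

Call a level $j\ge j_H$ *intermediate* if $2^j<\nu/Q$, and *fine* otherwise. By (3.9), the sum of $\|e_j\|_{r,J}$ over fine levels is at most $CQ^{s-b}D$.

At an intermediate level, cut each bin $I$ meeting $J$ into pieces $I'$ of length between $1/(2\nu)$ and $1/\nu$. On each piece,

$$\|g\|_{\infty,I'}\le C\big(\nu^{1/2}\|g\|_{2,I'}+\nu^{1/2-s}\|u\|_{q,I'}\big).$$

Since $r\ge\max(2,q)$, this gives $\sum_I\|g\|_{\infty,I}^r\le C(\tau\nu^{1/2})^r$. Lemma 3.1(a) now yields

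$$\|(\Pi_jg)^{(d)}\|_{r,J}\le C2^{j(d-1/r)}\tau\nu^{1/2}=CD(2^j/\nu)^{d-1/r}.$$

As $d-1/r\ge1/2$, these norms sum over intermediate levels to at most $CDQ^{-1/2}$.

If $j_H>j_0$, then $2^{j_H}<8/H\le\nu/Q$, so $j_H$ is intermediate. Thus (3.10) reduces the levels below $j_H$ to an intermediate one. The added term has $L_r(J)$ norm at most $C\tau H^{-b}\le CDQ^{-b}$.

Each average in the definition of $\Phi$ gives weight at most $1/R$ to each fine level, and total weight at most 1 to the other levels. Consequently

$$\|\Phi\|_{r,J^-}\le\|g^{(d)}\|_{r,J^-}+CD\big(Q^{-1/2}+Q^{-b}+Q^{s-b}/R\big).\tag{3.11}$$

Choose a smooth $\chi$ with $0\le\chi\le1$, equal to 1 on $J^-$, supported in $(x-\eta H,x+\eta H)$, and satisfying $|\chi^{(i)}|\le C_\eta H^{-i}$ for $i\le k$. Then

$$\|(\chi g)^{(k)}\|_{q,J}\le\|u\|_{q,J}+C_\eta\sum_{i<k}H^{i-k}\|g^{(i)}\|_{q,U}.$$

The embedding of $W^{k,q}(0,1)$ in $W^{k-1,q}(0,1)$ is compact, and $H/2\le|U|\le H$. Ehrling's inequality, rescaled to $U$, bounds the last sum for every $\delta>0$ by

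$$\delta\|u\|_{q,U}+C_\delta H^{-s}\|g\|_{2,U}\le(\delta+C_\delta Q^{-s})\|u\|_{q,U}.$$

If $J$ contains neither 0 nor 1, extend $\chi g$ by zero and apply (2.1) on the line. Otherwise $J$ contains exactly one endpoint and $\theta(U)=\tau_\partial$, and we apply the half-line inequality. In both cases (3.11) gives

$$\|\Phi\|_{r,J^-}\le(1+\eta)\Gamma\|u\|_{q,J}^{1-\beta}+\zeta D.\tag{3.12}$$

Here $\zeta$ does not depend on $x$ or $m$, and $\lim_{Q\to\infty}\limsup_{n\to\infty}\zeta=0$ for fixed $\eta$.

*Step 3: windows with $\nu H<8Q$.* Now (3.9) gives $\sum_{j\ge j_H}\|e_j\|_{r,J}\le CQ^{s-b}D$. If $j^\circ\ge j_H$ throughout $J$, then $\|\Phi\|_{r,J}\le CQ^{s-b}D/R$, and (3.12) holds again.

Call the remaining points $x$ *exceptional*. For them, (3.10) and $D\le C_Q\tau H^{-b}$ give

$$\|\Phi\|_{r,J}\le C_Q\tau H^{-b}.\tag{3.13}$$

We claim that for exceptional $x$, the interval $W=W(\bar x,2H)$ satisfies

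$$|W|^s\|u\|_{q,W}\ge c\,\eta\,\tau_\partial\sqrt N.\tag{3.14}$$

Choose $y\in J$ with $j^\circ(y)<j_H$. Then $j_H>j_0$, so $H<4\cdot2^{-j_0}<1/8$. Hence (3.7) fails for $W$.

Let $j$ be the largest integer with $N2^{-j}\ge|W|$. Since $2H\le|W|\le4H$ and $n^{-1/3}\le H<4\cdot2^{-j_0}$, we have $j_H\le j\le j_1$. Let $W'$ be the union of the level-$j$ bins inside $W$. It contains $y$, as well as any endpoint of $[0,1]$ that $W$ contains. It lies in a block $S$ of level $j$, and $S$ is not large because $j>j^\circ(y)$. Therefore

$$\Delta(\Pi_jm,W')\le\theta(S)\le\theta(W).$$

Put $A=|W|^{s-1/2}\|u\|_{q,W}$. After subtracting a Taylor polynomial, we may assume $\|m\|_{\infty,W}\le CA$. The polynomial attaining $\Delta(\Pi_jm,W')$ is then also bounded by $CA$ on $W$. Moreover $|W\setminus W'|\le4|W|/N$, and $\|m-\Pi_jm\|_{\infty,W'}\le CA/N$ by (3.1). It follows that

$$(1+\eta)\theta(W)<\Delta(m,W)\le\theta(W)+CN^{-1/2}|W|^s\|u\|_{q,W}.$$

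This proves (3.14). By (3.13) and Lemma 3.2,

$$\int_{\text{exceptional}}\|\Phi\|_{r,J_x}^r\,d\mu(x)\le C_{Q,\eta}\,\tau^r\Big(\frac L{\tau_\partial\sqrt N}\Big)^\gamma=o(\tau^{r\beta}).\tag{3.15}$$

*Step 4: summation.* Raise (3.12) to the power $r$, using $J\subset U$ and $\Gamma\asymp\tau^\beta$. Since $\gamma\ge q$, for $\zeta\le1$ we obtain

$$\int_{J_x^-}\Phi^r\le L^{\gamma-q}\Big\{(1+\eta)^r\Gamma^r\int_{J_x}|u|^q+C\zeta\tau^{r\beta}\int_{U_x}|u|^q\Big\}.$$

Integrate this over the non-exceptional $x$ with respect to $\mu$, add (3.15), and use (3.8). The result is

$$(1-C\eta)\int_0^1\Phi^r\le\big(1+C\eta+C\zeta/\eta+o(1)\big)\Gamma^rL^\gamma.$$

Let $n\to\infty$, then $Q\to\infty$, and finally $\eta\to0$. ∎

**Proof of Theorem 2.1.** By (A2), the rescaled moment matrices in (1.1) are uniformly positive definite. Hence $|K_{x,h}(t)|\le Ch^{-d-1}1\{|t-x|\le h\}$. Let $\bar m_d$ denote the first line of (1.4), defined at every $x$. Then

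$$\bar m_d(x)-m^{(d)}(x)=\big\{\langle K_{x,h},m\rangle-m^{(d)}(x)\big\}+\langle K_{x,h},\Pi_{j_0}m-m\rangle+\langle K_{x,h},z_{j_0}\rangle.\tag{3.16}$$

(i) If $m\in\mathcal P$, all biases vanish and no block is active. Apply (3.4) at unflagged points and Lemma 3.3 at flagged points.

(ii) Here $h^{2(k-d)}\asymp n^{-\rho}$. By Taylor's formula, the first term of (3.16) is at most $Ch^{k-d-1}\int_{|t-x|\le h}|u|$ in absolute value. Its squared $L_2$ norm is thus at most $Ch^{2(k-d)}L^2$. For fixed $m$, the two boundary strips of width $h$ contribute $o(h^{2(k-d)})$.

For $h\le x\le1-h$, this term equals $h^{k-d}\int_{-1}^1\varphi(t)u(x+ht)\,dt$. The Peano kernel $\varphi$ is bounded and satisfies $\int\varphi=\int t^kK^*/k!$. By continuity of translation in $L_2$, the squared norm of the first term is $h^{2(k-d)}(B+o(1))$.

By (3.1), the second term has $L_2$ norm at most $Ch^{-d}(h/N)^kL=o(h^{k-d})$. The third is centred. By (3.4), its integrated variance is at most $(1+o(1))(nh^{2d+1})^{-1}\int K^{*2}\int w$.

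It remains to show that flagged points contribute $o(n^{-\rho})$ uniformly. Their integrated squared bias is at most

$$\sum_{j\ge j_0}\|e_j\|_2^2\le C(h/N)^{2(k-d)}L^2.$$

For their noise, use (3.2) with $q=2$. Almost every point lies in at most $N$ blocks of each level, so

$$\sum_{S\text{ active}}|S|^{-2d}\le\frac{Cn}{\Lambda^2}\sum_S|S|^{2(k-d)}\|u\|_{2,S}^2\le\frac{CnN}{\Lambda^2}h^{2(k-d)}L^2.$$

Lemma 3.3 with $\omega=2$ completes the proof. ∎

**Proof of Theorem 2.2.** Set $\hat\jmath(x)=j_0$ at unflagged points. Let $\check m_d$ be the second line of (1.4), now defined at every $x$. We work on $\mathcal G$.

*Reduction to $\check m_d$.* At levels $j\le j_0+R$, the right side of (1.3) is at most $2\Lambda$. Let $x$ be unflagged. The interval $W(x,h)$ lies in a block $S$ of level $j_0$, and this block is unflagged. Let $P$ attain $\Delta(\tilde m_{j_0},S)$. By (1.1) and the equivalence of norms on $\mathcal P$, both $\bar m_d(x)$ and $\tilde m_{j_0}^{(d)}(x)$ are within $C2^{j_0(d+1/2)}\Lambda/\sqrt n$ of $P^{(d)}(x)$. Applying (3.3) to the next $R-1$ levels gives

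$$|\bar m_d(x)-\check m_d(x)|\le N^C\Lambda n^{-\rho/2}=o(\psi_n^{1/r}),$$

because $\rho\ge\beta$. It therefore suffices to bound the risk of $\check m_d$.

*Noise.* By (3.6), unflagged points contribute at most $N^Cn^{-r\rho/2}$. By (3.2), every active block satisfies $|S|^s\|u\|_{q,S}\ge n^{-1/2}$. Since $r(d+1/2)=rb+1$, Lemmas 3.2 and 3.3 bound the contribution of flagged points by

$$o(n^{-r\rho/2})+N^Cn^{-r/2}(L\sqrt n)^\gamma\le N^Cn^{-r\beta/2}.$$

Both contributions are $o(\psi_n)$.

*Bias.* Fix $\xi>0$, and apply Lemma 3.4 with $a=w_*(\lambda+\xi)$ and $a_\partial=w_\partial(\lambda_\partial+\xi)$. By (3.2), a large block has $2^j\le n^{1/(2s)+o(1)}$. Both $\ell_j$ and $(\ell_j-2\log2^j)_+$ are nondecreasing in $j$, and

$$r(2d+1)\Big(\frac1{2s}-\alpha\Big)=\frac{rb+1}s-r(1-\rho)=\lambda.$$

Thus $\ell_S\le(\lambda+o(1))\log n$ for large inner blocks, and $\ell_S\le(\lambda_\partial+o(1))\log n$ for large end blocks.

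A large block can therefore remain unflagged only if $\sqrt n\,\|z_j\|_{2,S}>c_\xi\sqrt{\log n}$. By (3.5) with $\delta=1/2$, this has probability $o(1)$, uniformly in the block. When $j^\circ(x)>j_0$, apply this to one block attaining $j^\circ(x)$. We obtain

$$\sup_xP\big(\hat\jmath(x)<j^\circ(x),\ \mathcal G\big)=o(1).$$

Repeat the argument with $a$ and $a_\partial$ multiplied by a sufficiently large constant. The corresponding probability is then at most $n^{-r}$. The corresponding function $\Phi_1$ satisfies $\int\Phi_1^r=O(\psi_n)$ by Lemma 3.4. Finally, $|e_j|\le C$ by (3.1). Hence

$$E\Big[1_{\mathcal G}\Big|\frac1R\sum_{i<R}e_{\hat\jmath(x)+i}(x)\Big|^r\Big]\le\Phi(x)^r+o(1)\,\Phi_1(x)^r+Cn^{-r}.$$

Integrate, apply Lemma 3.4, and combine bias and noise by Minkowski's inequality. Letting $n\to\infty$ and then $\xi\to0$ gives $\mathcal C(\rho)$. ∎

**Proof of Theorem 2.3.** Fix a small $\eta>0$.

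*Interior term.* By density and scaling, there is a smooth compactly supported $g$ with $\|g\|_2=\|g^{(k)}\|_q=1$ and $\|g^{(d)}\|_r\ge(1-\eta)G$. Put

$$\tau^2=(1-\eta)^3w_*\lambda\frac{\log n}n,\qquad\delta=(\tau/L)^{1/s},\qquad g_i(x)=\tau\delta^{-1/2}g\Big(\frac{x-x_i}\delta\Big).$$

Choose $n^{1/(2s)+o(1)}$ centres $x_i$ so that the supports $I_i$ are disjoint and lie in a fixed interval on which $w\ge(1-\eta)w_*$. Then $\|g_i\|_2=\tau$, $\|g_i^{(k)}\|_q=L$ and $\|g_i\|_\infty\to0$. Thus $g_i\in\mathcal W_q(L)$, and

$$\Psi:=\|g_i^{(d)}\|_r\ge(1-\eta)G\tau^\beta L^{1-\beta}.$$

Let $F_i=\{\|T_n\|_{r,I_i}>\eta\Psi\}$. Write $P_0$ and $P_i$ for the laws of the sample under $m=0$ and $m=g_i$. Disjointness gives $(\eta\Psi)^r\sum_iP_0(F_i)\le\mathcal R_n(T_n,0)$. Hence some $i$ satisfies

$$P_0(F_i)\le n^{-r(\rho-\beta)/2-1/(2s)+o(1)}=n^{-\lambda/2+o(1)}.$$

Under $P_i$,

$$\log\frac{dP_i}{dP_0}=\sum_{l=1}^n\frac{g_i(X_l)\varepsilon_l+g_i(X_l)^2/2}{\sigma^2(X_l)}.$$

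This sum has mean $\frac n2\int g_i^2/w\le\frac12(1-\eta)^2\lambda\log n$ and variance $O(\log n)$. Chebyshev's inequality gives

$$P_i(F_i)\le n^{(1-\eta)\lambda/2}P_0(F_i)+P_i\Big(\frac{dP_i}{dP_0}>n^{(1-\eta)\lambda/2}\Big)\longrightarrow0.$$

Outside $F_i$, the loss at $g_i$ is at least $(1-\eta)^r\Psi^r$. Letting $\eta\to0$ gives the interior term of (2.2).

*Boundary term.* There is nothing to prove if $\lambda_\partial=0$. Otherwise take a smooth near-extremal function for $G_+$. Place a single rescaled copy at an endpoint where $w=w_\partial$, reflecting it if that endpoint is 1. Use $w_\partial\lambda_\partial$ in place of $w_*\lambda$. The single event $F$ satisfies $P_0(F)\le n^{-\lambda_\partial/2+o(1)}$, and the rest of the argument is unchanged.

*The case $\rho=\beta$.* If the lower limit is finite, pass to a subsequence attaining it. Since $0\in\mathcal W_q(L)$, along this subsequence $\mathcal R_n(T_n,0)=O(\psi_n)$. The condition on $\mathcal R_n(T_n,0)$ therefore holds there, and the argument above applies. ∎

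**Proof of Corollaries 1 and 2.** For $\beta\le\rho<1$, the number $\alpha=(1-\rho)/(2d+1)$ satisfies $0<\alpha<1/(2s)\le1/3$, so (A3) holds. Condition (A4) gives $\rho_0\ge\beta$, with equality exactly in the critical zone. Apply Theorems 2.1(i), 2.2 and 2.3, first with $\rho=\beta$ and then with $\rho=\rho_0$. ∎

**Proof of Corollary 3.** Let $g$ have compact support in $\mathbb R$, with $\|g\|_2=\|g^{(k)}\|_q=1$. Cut the line at a point that divides $\int g^2$ equally. Apply the half-line inequality to both parts and use $\gamma\ge q$. This gives $\|g^{(d)}\|_r^r\le2^{-r\beta/2}G_+^r$, so $G_+\ge2^{\beta/2}G$. In case (i) we have $2\lambda_\partial>\lambda$, which proves the claim.

In case (ii), $\beta=1/3$, $\lambda=4/5$ and $\lambda_\partial=2/15$. Smooth approximations of $g(t)=(1-t)_+$ show that $G_+^2\ge3^{1/3}$.

For $g$ with compact support in $\mathbb R$, put $a_1=\max g$ and $a_2=-\min g$. The total variation of $g^2$ is at least $2(a_1^2+a_2^2)$, so $a_1^2+a_2^2\le\|g\|_2\|g'\|_2$. Since $\int g''=0$,

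$$\|g'\|_2^2=-\int\Big(g-\frac{a_1-a_2}2\Big)g''\le\frac{a_1+a_2}2\,\|g''\|_1\le\Big(\frac{\|g\|_2\|g'\|_2}2\Big)^{1/2}\|g''\|_1.$$

Hence $G^2\le4^{-1/3}$. Inside the maximum in (2.2), the interior term is at most $(w_*/5)^{1/3}$, while the boundary term is at least $(2w_*/5)^{1/3}$. ∎

## 4. Conclusion

For Gaussian errors, formula (2.2) gives the exact asymptotic risk of derivative estimation throughout the sparse and critical zones with $2\le r<\infty$, both with and without a prescribed rate at the zero curve. It also identifies when the endpoints determine that risk. The estimator (1.4) attains these bounds without knowing the design density, the error variance or the radius of the ball.

Assumption (A1) asks more of the errors than the second moment used by Horng (2004). We make no claim of constant optimality when (A4) fails. The constants $G$ and $G_+$ are characterized by (2.1), but we have not evaluated them in closed form. The tuning sequences grow very slowly, so the results give no guarantee for moderate samples.

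## References

Abramovich, F. & Silverman, B. W. (1998). Wavelet decomposition approaches to statistical inverse problems. *Biometrika* 85, 115–129.

Brown, L. D. & Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* 24, 2524–2535.

Cai, T. T. & Silverman, B. W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā B* 63, 127–148.

Delyon, B. & Juditsky, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* 3, 215–228.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: solution via optimal recovery. *Probab. Theory Related Fields* 99, 145–170.

Donoho, D. L. & Johnstone, I. M. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99, 277–303.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. & Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. B* 57, 301–369.

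Efromovich, S. (1996). On nonparametric regression for IID observations in a general setting. *Ann. Statist.* 24, 1126–1144.

Gaïffas, S. (2005). Sharp estimation in sup norm with random design. arXiv:math/0509634.

Galtchouk, L. & Pergamenshchikov, S. (2010). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. arXiv:1002.1537.

Grasmair, M., Li, H. & Munk, A. (2015). Variational multiscale nonparametric regression: smooth functions. arXiv:1512.01068.

Horng, W.-J. (2004). Kernel estimates of the derivative of regression curves. *Journal of National Hsinchu Teachers College* 18, 259–274.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to an exact constant. *Theory Probab. Appl.* 38, 737–743.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35, 454–466.

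Lepski, O. V., Mammen, E. & Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* 25, 929–947.

Mack, Y. P. & Müller, H.-G. (1989). Derivative estimation in nonparametric regression with random predictor variable. *Sankhyā A* 51, 59–72.

Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* 23, 1–11.

Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* 16, 120–133.

Ruppert, D. & Wand, M. P. (1994). Multivariate locally weighted least squares regression. *Ann. Statist.* 22, 1346–1370.

Spokoiny, V. G. (1998). Estimation of a function with discontinuities via local polynomial fit with an adaptive window choice. *Ann. Statist.* 26, 1356–1378.

Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* 26, 2420–2469.
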